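# Risk-Sensitive Mean Field Games with Local Congestion: A Sharp Threshold for Individual State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite games are described by a risk-sensitive mean-field system with a local congestion cost. We consider $n+1$ players on the $d$-dimensional torus, with quadratic control cost and an exponentiated cost functional conditioned on i.i.d. initial states. Each player pays $F(z)\sim z^\alpha$ for the density $z$ of opponents within distance $h$, where $h\to0$ and $nh^d\to\infty$. For any positive classical solution of the mean-field system, the answer depends on $\kappa=\lim nh^{d\alpha-2}$ and on a variational constant $\kappa_c$.

If $\kappa>\kappa_c$, the mean-field feedback is an approximate Nash equilibrium with the predicted cost. If $\kappa<\kappa_c$, which requires $\alpha>1+2/d$, its cost grows like $h^{-d\alpha}$, with a constant that we identify. The cost then also diverges under all individual state feedbacks that approximate it in mean square. If $\kappa=0$, it diverges for all but a vanishing fraction of the players under any decentralized strategies. In contrast, when the risk-sensitive Hamiltonian is strictly convex, we construct full state-feedback approximate Nash equilibria with the predicted cost for every $\kappa$.

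## I. Introduction

A mean-field game [1], [2] has a local coupling when a player's cost depends on the population density at that player's own position. In a finite population, this density must be measured over some range $h$. For risk-neutral players, such moderately interacting systems [3] have been linked to their limits in [4]–[6]. The underlying law of large numbers requires each player to have many neighbors, that is, $nh^d\to\infty$.

Risk-sensitive mean-field games were introduced by Tembine, Zhu and Başar [7]. Their finite game has bounded smooth costs, with the empirical measure inside an exponential. They also study a reduced system with local coupling, and give a uniqueness condition that favors steep congestion costs. No finite game is attached to that system. Approximate Nash equilibria have since been obtained for risk-sensitive linear-quadratic models [8], [9] and discrete-time models [10]. We ask which finite games the local system describes, and what their players need to observe.

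The difficulty can be seen through the fictitious player of [7], who perturbs the noise at a price. In the mean-field system, this adversary pushes only the player whose cost is being evaluated. In the finite game, it can push everyone. Holding all $n$ opponents within distance $h$ of one player has a price of order $nh^{-2}$ per unit time, and inflicts a loss of order $h^{-d\alpha}$. The relevant parameter is therefore the ratio $nh^{d\alpha-2}$.

We prove three results about its limit $\kappa$, for the model and assumptions of Section II.

1. The mean-field feedback succeeds above a constant $\kappa_c$ and fails below it, where we find its cost to leading order (Theorem 1).
2. Below $\kappa_c$, no individual state feedback approximating it has bounded cost. At $\kappa=0$, memory and asymmetric strategies do not help either (Theorem 2).
3. If the Hamiltonian is strictly convex, observing the other players removes the threshold (Theorem 3). The required correction changes the law of play by less than any power of $1/n$.

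The last two results show an unbounded gap between the two information structures defined in [7]. For risk-neutral monotone games with weak interactions, distributed and closed-loop equilibria are known to be close [11]; see [12] for cooperative control.

The closest precedent for the mechanism is the parabolic Anderson model with moving catalysts. Kesten and Sidoravicius [13] and Gärtner and den Hollander [14] showed that rare pile-ups of independent walks can dominate exponential moments. In [14], the transition is located by a one-particle spectral problem. Those works treat a linear functional on a lattice at large times, without controls. Here the functional is superlinear, the range shrinks with $n$, and the particles choose strategies. Our main estimate is a nonlinear tensorization of a Gagliardo–Nirenberg inequality. It uses the leave-one-out device familiar from concentration inequalities [15].

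Section II states the model, and Section III develops the exponential estimates. Sections IV and V treat individual and full state feedback. Section VI gives an illustration, and Section VII concludes. The longer proofs are in the Appendix. Table I lists the main symbols.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\delta$ | risk-sensitivity index |
| $\nu=\epsilon\sigma^2/2$ | diffusion coefficient |
| $\rho^2=\delta/(2\epsilon)$ | attenuation level, as in [7] |
| $\theta=\sigma^2/\rho^2=4\nu/\delta$ | strength of the fictitious player |
| $z_j$ | local density seen by Player $j$ |
| $\mathcal C_j$, $L_j$ | realized cost and risk-sensitive cost |
| $b$, $\mathbb P^*$ | mean-field feedback, and the law when all players use it |
| $\mathbb E_{\mathbf x}$ | expectation given the initial configuration $\mathbf x$ |
| $\iota$ | a uniformly chosen player |
| $H(R\mid P)$, $\lVert R-P\rVert$ | relative entropy and total variation norm |

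## II. The problem setting

### A. Dynamics and cost function

Players $j=0,\dots,n$ move on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ according to
$$dx_j(t)=u_j(t)\,dt+\sqrt\epsilon\,\sigma\,d\mathbb B_j(t),\qquad 0\le t\le T.$$
The Brownian motions are independent, and $\epsilon,\sigma>0$ are fixed scalars. The initial states are i.i.d. with density $m_0$.

**Definition 1.** An *admissible strategy* is a bounded, progressively measurable, $\mathbb R^d$-valued functional of the paths of all players. The bound may depend on $n$. The strategy of Player $j$ is:

- a *state feedback* if it depends only on $(t,x_0(t),\dots,x_n(t))$;
- an *individual state feedback* if it depends only on $(t,x_j(t))$;
- *decentralized* if it depends only on the path of $x_j$ and on the initial configuration.

Girsanov's theorem assigns a unique law to each profile of admissible strategies. With $K_h=h^{-d}K(\cdot/h)$, set
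$$z_j=\frac1n\sum_{i\ne j}K_h(x_i-x_j),\qquad \mathcal C_j=g(x_j(T))+\int_0^T\big(|u_j|^2+\bar c(t,x_j)+F(z_j)\big)\,dt .$$
For a fixed $\delta>0$, Player $j$ minimizes
$$L_j=\delta\log\mathbb E_{\mathbf x}\,e^{\mathcal C_j/\delta}.$$
As in [7], the cost is conditioned on the initial configuration, so $L_j$ is a random variable.

### B. Mean-field system

The local risk-sensitive system for this game is
$$\begin{aligned}&\partial_tv+\nu\Delta v-\tfrac{1-\theta}{4}|\nabla v|^2+\bar c+F(m)=0,&&v(T)=g,\\&\partial_tm+\operatorname{div}(mb)=\nu\Delta m,\qquad b=-\tfrac12\nabla v,&&m(0)=m_0.\end{aligned}\tag{1}$$
Its Hamiltonian is strictly convex exactly when $\theta<1$, that is, $\sigma<\rho$. The following assumptions hold throughout.

- **(A1)** $K\ge0$ is continuous and supported in the unit ball, with $\int K=1$ and $K(0)>0$.
- **(A2)** $\bar c,g,F$ are continuous and nonnegative, and $F(z)/z^\alpha\to1$ as $z\to\infty$, for some $\alpha>0$.
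- **(A3)** $h=h_n\to0$, $nh^d\to\infty$, and $\kappa_n:=nh^{d\alpha-2}\to\kappa\in[0,\infty]$.
- **(A4)** $(v,m)$ is a solution of (1) in $C^{1,2}([0,T]\times\mathbb T^d)$, with $m>0$.

We need neither uniqueness for (1) nor monotonicity of $F$. The *mean-field profile* is $u_j=b(t,x_j)$ for all $j$.

**Definition 2.** A sequence of profiles *realizes* $(v,m)$ if, for a player $\iota$ chosen uniformly and independently of everything else:

- **(R1)** $\mathbb E\int_0^T|u_\iota-b(t,x_\iota)|^2dt\to0$;
- **(R2)** $L_\iota-v(0,x_\iota(0))\to0$ in probability;
- **(R3)** no admissible unilateral deviation lowers $L_\iota$ by more than a quantity that tends to zero in probability.

For $\alpha\ge1+2/d$, define
$$\kappa_c=\frac1{\delta\nu}\sup_\psi\frac{(\int K\psi^2)^\alpha}{\|\nabla\psi\|_2^2},\qquad G(\kappa)=\sup_\psi\Big\{\Big(\int K\psi^2\Big)^\alpha-\delta\nu\kappa\|\nabla\psi\|_2^2\Big\}.\tag{2}$$
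The suprema are over $\psi\in H^1(\mathbb R^d)$ with $0<\|\psi\|_2\le1$. The Jensen and Gagliardo–Nirenberg inequalities give
$$\Big(\int K\psi^2\Big)^\alpha\le C\int|\psi|^{2+4/d}\le C\|\nabla\psi\|_2^2,$$
so $0<\kappa_c<\infty$. The function $G$ is convex and nonnegative, and $G(0)=\|K\|_\infty^\alpha$. It is positive exactly when $\kappa<\kappa_c$.

If $\alpha\le1+2/d$, then (A3) forces $\kappa=\infty$. For $\alpha<1+2/d$, we set $\kappa_c=0$. The proofs for $\kappa=\infty$ use only the upper bound $F(z)\le C(1+z^\alpha)$, so we may raise $\alpha$ to $1+2/d$ in them. We therefore assume $\alpha\ge1+2/d$ in all proofs.

### C. Standard facts

For bounded $f$ and any event $A$,
$$\log\mathbb E_Pe^f\ge\mathbb E_Rf-H(R|P),\qquad R(A)\log\frac1{P(A)}\le H(R|P)+\log2.\tag{3}$$
Pinsker's inequality states that $\|R-P\|^2\le2H(R|P)$. For path laws with bounded drifts $a,a'$ and diffusion coefficient $\nu$,
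$$H(R|P)=H(R_0|P_0)+\frac1{4\nu}\mathbb E_R\int|a-a'|^2dt,\tag{4}$$
where $R_0,P_0$ are the initial laws.

For each $t_0>0$, the transition density of the $b$-diffusion from time $0$ to any time in $[t_0,T]$ is bounded below by a positive constant [16]. Feynman–Kac functions with continuous potentials lie in the parabolic Sobolev spaces $W^{1,2}_q$ for all $q<\infty$. They therefore have continuous gradients, and Itô's formula applies to them [17].

Constants $c,C>0$ do not depend on $n$, and estimates are understood for large $n$.

## III. Exponential moments of the congestion cost

### A. A many-player inequality

For $M\in(0,\infty]$, let $\phi_M$ be the convex function with $\phi_M(0)=0$ and $\phi_M'(z)=\alpha\min(z,M)^{\alpha-1}$. It equals $z^\alpha$ on $[0,M]$.

**Proposition 1.** *Let $\mu$ be a positive continuous probability density on $\mathbb T^d$, and let $0\le k\le n\beta$ be measurable. Suppose that*
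$$\phi_M\Big(\int kf^2\mu\Big)\le A+Bn\int|\nabla f|^2\mu\qquad\text{whenever }\int f^2\mu=1.$$
*Put $Z=\frac1n\sum_{i=1}^nk(x_i)$. For every $\eta\in(0,1)$ and $\Psi\in H^1((\mathbb T^d)^n)$,*
$$\int\big((1-\eta)\phi_M(Z)-A-C_{\alpha,\eta}\beta^\alpha\big)\Psi^2\,\mu^{\otimes n}\le B\int|\nabla\Psi|^2\mu^{\otimes n}.$$

*Proof.* Write $\phi=\phi_M$ and $\ell(r)=r\phi'(r)-\phi(r)$. Both $\phi'$ and $\ell$ are nondecreasing. The tangent inequality $\phi(a)\ge\phi'(r)a-\ell(r)$ and homogeneity give, for all $f$ and all $r\ge0$,
$$\int\big(\phi'(r)k-\ell(r)-A\big)f^2\mu\le Bn\int|\nabla f|^2\mu .$$
Apply this in the variable $x_i$ with $r=Z-k(x_i)/n$. This number does not depend on $x_i$, and it lies in $[(Z-\beta)_+,Z]$. Integrate over the other variables and average over $i$. The right side becomes $B\int|\nabla\Psi|^2\mu^{\otimes n}$. On the left, the factor multiplying $\Psi^2$ is at least
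$$\phi(Z)-A-Z\big[\phi'(Z)-\phi'((Z-\beta)_+)\big].$$

Choose $s\in(0,1)$ with $\alpha(1-(1-s)^{\alpha-1})\le\eta$. If $Z\ge\beta/s$, then $\phi'(Z-\beta)\ge(1-s)^{\alpha-1}\phi'(Z)$. Since $Z\phi'(Z)\le\alpha\phi(Z)$, the last subtracted term is at most $\eta\phi(Z)$. If $Z<\beta/s$, it is at most $\alpha(\beta/s)^\alpha$. ∎

For a function $\mathcal V(t,x_0,\dots,x_n)$, write $\mathcal V\preceq\lambda$ if, for all $t$, $x_0$ and $\Psi(x_1,\dots,x_n)$,
$$\int(\mathcal V-\lambda)\Psi^2\,m_t^{\otimes n}\le\delta\nu\int|\nabla\Psi|^2\,m_t^{\otimes n}.$$

**Proposition 2.**

1. *If $\kappa>\kappa_c$, then $pF(z_0)\preceq C$ for some $p>1$.*
2. *If $\kappa<\kappa_c$, then $F(z_0)\preceq(G(\kappa)+o(1))h^{-d\alpha}$.*
3. *For every $\kappa$ and every $p>0$, we have $p\,\phi_{\log n}(z_0)\preceq C_p$.*

*Proof.* We apply Proposition 1 with $\mu=m_t$, $k=K_h(\cdot-x_0)$ and $\beta=\|K\|_\infty/(nh^d)\to0$. Let $\int f^2m_t=1$, and put
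$$a=\int kf^2m_t,\qquad \mathcal E=\int|\nabla f|^2m_t .$$
We first derive two estimates, uniformly in $t$ and $x_0$.

Choose a finite $q>1+2/d$ with $H^1(\mathbb T^d)\subset L^{2q}$. With $\bar f=\int fm_t$, we have $f^2\le2+2(f-\bar f)^2$. The Hölder and Sobolev–Poincaré inequalities give
$$a\le C+Ch^{-d/q}\mathcal E.\tag{5}$$
Next, take a smooth cutoff $0\le\chi\le1$ that equals one on $B(x_0,1/4)$ and is supported in $B(x_0,1/2)$. Define $\psi(\xi)=h^{d/2}(\chi f\sqrt{m_t})(x_0+h\xi)$ for $|h\xi|<1/2$, and $\psi=0$ elsewhere. For every $\eta>0$,
$$\|\psi\|_2\le1,\qquad\int K\psi^2=h^da,\qquad\|\nabla\psi\|_2^2\le h^2\big((1+\eta)\mathcal E+C_\eta\big).\tag{6}$$

*Part 1.* Choose $p_1>1$ and $\eta>0$ with $p_1(1+2\eta)\kappa_c<\kappa$. If $\mathcal E\ge C_\eta/\eta$, then (2) and (6) give
$$a^\alpha\le(1+2\eta)(\kappa_c/\kappa_n)\,\delta\nu n\mathcal E.$$
If $\mathcal E<C_\eta/\eta$, then (5) gives $a^\alpha\le C+C_\eta'h^{-d\alpha/q}\mathcal E$. Since $d\alpha(1-1/q)>2$, we have $h^{-d\alpha/q}=o(h^{2-d\alpha})=o(n)$. In both cases, $p_1a^\alpha\le C+\delta\nu n\mathcal E$. Proposition 1 and (A2) give the claim for any $p\in(1,p_1)$.

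*Part 2.* If $\kappa=0$, use the pointwise bound $z_0\le\|K\|_\infty h^{-d}$. Otherwise, take $0<\kappa'<\kappa$ and $\eta>0$ with $(1+\eta)\kappa'<\kappa$. By (2) and (6),
$$a^\alpha\le(G(\kappa')+o(1))h^{-d\alpha}+\delta\nu n\mathcal E.$$
Apply Proposition 1, and note that $F(z_0)\le(1-\eta)z_0^\alpha+C\eta h^{-d\alpha}$. Let $\eta\to0$ and then $\kappa'\uparrow\kappa$. The function $G$ is continuous on $(0,\infty)$ by convexity.

*Part 3.* By (5) and $h^{-d}\le n$,
$$\phi_{\log n}(a)\le C+C(\log n)^{\alpha-1}n^{1/q}\mathcal E=C+o(n)\mathcal E.$$
Apply Proposition 1 with $\eta=1/2$. ∎

The next proposition is a time-dependent, weighted form of a standard $L^2$ bound for Feynman–Kac semigroups; compare [18].

**Proposition 3.** *Let Players $1,\dots,n$ use $b$. Let Player $0$ use either $b$, in which case $\pi_t:=m_t^{\otimes(n+1)}$, or a constant control, in which case $\pi_t:=1\otimes m_t^{\otimes n}$. Denote the full drift by $\mathbf b$. If $\mathcal V$ is continuous, $\Phi$ is smooth on $(\mathbb T^d)^{n+1}$, and*
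$$\mathcal V+\delta\big[(\mathbf b-\nu\nabla\log\pi_t)\cdot\nabla\Phi+\nu|\nabla\Phi|^2\big]\preceq\lambda,\tag{7}$$
*then*
$$\delta\log\mathbb E\exp\Big(\frac1\delta\int_0^T\mathcal V\,dt\Big)\le\lambda T+2\delta\|\Phi\|_\infty+\delta\log\|m_0\|_\infty .$$

*Proof.* Let $f(t,\cdot)$ be the expectation of $\exp(\delta^{-1}\int_t^T\mathcal V)$ given the configuration at time $t$. Then
$$\partial_tf+\nu\Delta f+\mathbf b\cdot\nabla f+\mathcal Vf/\delta=0,\qquad f(T)=1.$$
The density $\pi_t$ solves the forward equation for the drift $\mathbf b$. Put $\Psi=e^{-\Phi}f$, and denote the left side of (7) by $\tilde{\mathcal V}$. Integration by parts gives
$$-\frac12\frac d{dt}\int\Psi^2\pi_t=\frac1\delta\int\tilde{\mathcal V}\Psi^2\pi_t-\nu\int|\nabla\Psi|^2\pi_t\le\frac\lambda\delta\int\Psi^2\pi_t .$$
Hence $\|\Psi(0)\|_{L^2(\pi_0)}\le e^{\lambda T/\delta+\|\Phi\|_\infty}$. The initial density is at most $\|m_0\|_\infty\pi_0$, and the result follows. ∎

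### B. A criterion for realization

Under $\mathbb P^*$, given $x_0(t)$, the variable $z_0(t)$ is a sum of $n$ i.i.d. terms with values in $[0,1]$. Its mean is $m(t,x_0)+o(1)$, and its variance is $O(1/(nh^d))$. Moreover,
$$\mathbb E^*e^{sz_0(t)}\le\exp\big((e^s-1)\|m\|_\infty\big),\qquad s\ge0.\tag{8}$$
Consequently,
$$\mathbb E^*\int_0^T|F(z_0)-F(m(t,x_0))|\,dt\to0.\tag{9}$$

**Proposition 4.** *Consider symmetric profiles satisfying (R1), with law $\mathbb Q$. Let $\mathbb Q'$ be the law when Player $0$ alone switches to $b$. Suppose that $\|\mathbb Q-\mathbb P^*\|+\|\mathbb Q'-\mathbb P^*\|\to0$. Suppose also that $\mathbb E^{\mathbb Q}_{\mathbf x}e^{p\mathcal C_0/\delta}$ is bounded in probability for some $p>1$. Then the profiles realize $(v,m)$.*

*Proof.* By symmetry, it suffices to treat Player $0$. Put
$$\bar{\mathcal C}=g(x_0(T))+\int_0^T(|b|^2+\bar c+F(m))(t,x_0)\,dt .$$
This variable is uniformly bounded. Itô's formula and (1) give $\mathbb E^*_{\mathbf x}e^{\bar{\mathcal C}/\delta}=e^{v(0,x_0(0))/\delta}$. By (R1) and (9), $\mathcal C_0-\bar{\mathcal C}\to0$ in $\mathbb Q$-probability. Hölder's inequality with exponent $p$ then gives
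$$\mathbb E^{\mathbb Q}_{\mathbf x}\big|e^{\mathcal C_0/\delta}-e^{\bar{\mathcal C}/\delta}\big|\to0\quad\text{in probability}.$$
Since $\mathbb E\|\mathbb Q_{\mathbf x}-\mathbb P^*_{\mathbf x}\|\to0$, this proves (R2).

Now fix $\mathbf x$ and a deviation $u$, with cost $L_0(u)$. Let $R$ be the law under which Player $0$ has drift $u+\frac\theta2\nabla v$ and the others keep their strategies. By (3) and (4),
$$L_0(u)\ge\mathbb E_R\Big[\mathcal C_0-\frac\theta4\int_0^T|\nabla v|^2dt\Big].$$
Expand $v(T,x_0(T))$ by Itô's formula and use (1). This gives
$$L_0(u)\ge v(0,x_0(0))+e-\mathbb E_RD,$$
where
$$e=\mathbb E_R\int_0^T|u-b|^2dt,\qquad D=\int_0^T\big(F(m(t,x_0))-F(z_0)\big)_+dt .$$
By (4), $H(R|\mathbb Q'_{\mathbf x})\le C_1(1+e)$, with $C_1$ independent of $u$. For $s\ge C_1$, (3) therefore yields
$$L_0(u)\ge v(0,x_0(0))-\frac{C_1}s-\frac1s\log\mathbb E^{\mathbb Q'}_{\mathbf x}e^{sD}.$$
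The right side does not depend on $u$. The variable $D$ is uniformly bounded, and it tends to zero in $\mathbb Q'$-probability by (9). Letting $n\to\infty$ and then $s\to\infty$, and using (R2), proves (R3). ∎

## IV. Individual state feedback

**Theorem 1.** *Assume (A1)–(A4), and let all players use the mean-field feedback.*

1. *If $\kappa>\kappa_c$, this profile realizes $(v,m)$.*
2. *If $\kappa<\kappa_c$, then $h^{d\alpha}L_0\to TG(\kappa)>0$ in probability.*
3. *If $\kappa<\kappa_c$ and $\sigma<\rho$, Player $0$ can obtain a cost of at most $(\theta TG(\kappa)+o(1))h^{-d\alpha}$ with a constant control, where $o(1)$ is in probability. In particular, the gain from deviating tends to infinity.*

*Proof.* For part 1, Propositions 2 and 3, with $\Phi=0$, give $\mathbb E^*e^{p\mathcal C_0/\delta}\le C$ for some $p>1$. Apply Proposition 4 with $\mathbb Q=\mathbb Q'=\mathbb P^*$. Parts 2 and 3 are proved in the Appendix. ∎

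The deviation in part 3 is to run at a speed of order $h^{-d\alpha/2}$. The adversary must then either let the player leave the crowd or pay to hold the player still.

One might hope to restore the mean-field cost by adjusting the feedback, for instance by adding small repelling regions. The next result excludes this.

**Theorem 2.** *Assume (A1)–(A4).*

1. *Let $\kappa<\kappa_c$. For any profiles of individual state feedbacks satisfying (R1), symmetric or not, $L_\iota\to\infty$ in probability.*
2. *Let $\kappa=0$. For any decentralized profiles, any initial configurations and any $C_*<\infty$, the fraction of players with $L_j\le C_*$ tends to zero.*

*Proof.* See the Appendix. ∎

Thus, for $\kappa\ne\kappa_c$, **individual state feedbacks can realize $(v,m)$ if and only if $\kappa>\kappa_c$.** Part 2 makes no equilibrium assumption, so it applies to cooperating players as well as to exact Nash equilibria in decentralized strategies.

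**Remark 1 (The critical value).** If $\alpha>1+2/d$, the condition $\kappa=\kappa_c$ does not determine the outcome. A diagonal argument with $\kappa\downarrow\kappa_c$ gives a sequence $h_n$ for which the mean-field profile realizes $(v,m)$. The same argument with $\kappa\uparrow\kappa_c$ gives a sequence for which its cost diverges.

**Remark 2 (Mean-variance costs).** By (8) and (9), every moment of $\mathcal C_0$ under $\mathbb P^*$ converges to the corresponding moment of $\bar{\mathcal C}$, for every $\kappa$. The failure below $\kappa_c$ is therefore invisible to the mean-variance expansion, and to every finite-order cumulant expansion.

## V. Full state feedback

**Theorem 3.** *Assume (A1)–(A4) and $\sigma<\rho$. For every $\kappa\in[0,\infty]$, there are symmetric state-feedback profiles that realize $(v,m)$. Their laws satisfy $H(\mathbb Q|\mathbb P^*)=O(n^{-r})$ for every $r>0$.*

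*Proof.* We use Fleming's logarithmic transformation [19] to penalize overcrowding. The resulting drift is then amplified, so that its Girsanov density also absorbs the cost of the added control.

Since $\theta<1$, we can choose $p,a>1$ with $p^2\theta\le1-1/a$. Choose $C_F$ with $F(z)\le C_F(1+z^\alpha)$, and set
$$W=\frac p\delta\sum_{j=0}^n\Big(F(z_j)-C_F\big(1+\phi_{\log n}(z_j)\big)\Big)_+ .$$
The $j$th term vanishes unless $z_j>\log n$. By (8),
$$\varepsilon_n:=\mathbb E^*\int_0^TW\,dt=O(n^{-r})\qquad\text{for every }r>0.$$
Define
$$\Sigma(t,\mathbf y)=-\log\mathbb E^*\Big[e^{-\int_t^TW\,ds}\,\Big|\,\mathbf x(t)=\mathbf y\Big]\ge0,$$
and let
$$u_j=b(t,x_j)+w_j,\qquad w_j=-2\nu a\,\nabla_{x_j}\Sigma .$$
These are bounded, symmetric state feedbacks.

The function $\Sigma$ satisfies
$$\partial_t\Sigma+\nu\Delta\Sigma+\mathbf b\cdot\nabla\Sigma-\nu|\nabla\Sigma|^2+W=0,\qquad\Sigma(T)=0.$$
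Write $\Sigma_0=\Sigma(0,\mathbf x)$. Under $\mathbb P^*$, Itô's formula gives
$$-\sqrt{2\nu}\int_0^T\nabla\Sigma\cdot d\mathbb B=\Sigma_0+\int_0^T(\nu|\nabla\Sigma|^2-W)\,dt.\tag{10}$$
Substituting (10) into Girsanov's formula, and using $4\nu=\theta\delta$, we obtain
$$\frac{d\mathbb Q}{d\mathbb P^*}=\exp\Big(a\Sigma_0-a\int_0^TW\,dt-\frac{1-1/a}{\theta\delta}\sum_j\int_0^T|w_j|^2dt\Big).\tag{11}$$

Taking expectations in (10) gives
$$\mathbb E\Sigma_0+\nu\,\mathbb E^*\int_0^T|\nabla\Sigma|^2dt=\varepsilon_n .$$
Hence $H(\mathbb Q|\mathbb P^*)\le a\varepsilon_n$ by (11), and $H(\mathbb P^*|\mathbb Q')\le a^2\varepsilon_n$ by (4). Condition (R1) follows from (4). The total variation hypotheses of Proposition 4 follow from Pinsker's inequality.

Finally, $|b+w_0|^2\le p|w_0|^2+C$, so
$$\frac{p\,\mathcal C_0}\delta\le C+\int_0^T\Big(\frac{p^2}\delta|w_0|^2+W+\frac{pC_F}\delta\phi_{\log n}(z_0)\Big)dt .$$
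The density (11) absorbs the first two terms in the integral. Therefore
$$\mathbb E^{\mathbb Q}_{\mathbf x}e^{p\mathcal C_0/\delta}\le Ce^{a\Sigma_0}\,\mathbb E^*_{\mathbf x}\exp\Big(\frac{pC_F}\delta\int_0^T\phi_{\log n}(z_0)\,dt\Big).$$
We have $\Sigma_0\to0$ in probability. The last factor has bounded expectation by Proposition 2(3) and Proposition 3. Proposition 4 completes the proof. ∎

**Remark 3.** For $\kappa<\kappa_c$, the profile of Theorem 3 and the mean-field profile have asymptotically indistinguishable laws. Yet one has a cost of order one, and the other a cost of order $h^{-d\alpha}$. The difference lies in how the players would respond to crowds that almost never form.

## VI. Illustration

Take $d=2$, $F(z)=z^4$, $\bar c=g=0$ and $m_0=1$. Then $m=1$, $v=T-t$ and $b=0$ solve (1). The mean-field prediction is that nobody exerts control and everyone pays $T$.

Let $h=n^{-\gamma}$ with $0<\gamma<1/2$, so that $\kappa_n=n^{1-6\gamma}$. The expected cost under $b=0$ tends to $T$ throughout this range. The risk-sensitive costs behave as follows.

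| Strategies | $\gamma<1/6$ | $1/6<\gamma<1/2$ |
|---|---|---|
| Mean-field feedback | approximate Nash, cost $\to T$ | cost $\sim T\lVert K\rVert_\infty^4\,n^{8\gamma}$ |
| Decentralized strategies | can realize $(v,m)$ | cost $\to\infty$ for all but $o(n)$ players |
| State feedback, with $\sigma<\rho$ | can realize $(v,m)$ | can realize $(v,m)$ |

The exponent $1/6$ does not depend on $\delta$. Any positive amount of risk aversion thus reduces the range in which the mean-field feedback has its predicted cost from $\gamma<1/2$ to $\gamma<1/6$, up to the endpoint.

## VII. Concluding remarks

For the model of Section II, we have determined when individual state feedbacks can realize a positive classical solution of the local risk-sensitive system, apart from the critical value $\kappa_c$. Having many neighbors suffices when the congestion exponent is at most $1+2/d$. For steeper costs, the parameter $nh^{d\alpha-2}$ decides. When $\sigma<\rho$, full state feedback realizes the solution on both sides of the threshold.

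Several questions remain open. We have not proved Theorem 3 for $\sigma\ge\rho$, where (11) no longer absorbs the added control cost. That theorem also uses the conditioning on the initial configuration, and we make no claim about a cost that averages the initial states inside the exponential. It would be of interest to find the width of the critical window, and to decide whether exact state-feedback Nash equilibria converge to solutions of (1) below the threshold.

## Appendix

We repeatedly use Markov's inequality in the form
$$\mathbb P\big(L_0>\delta\log\mathbb Ee^{\mathcal C_0/\delta}+r\big)\le e^{-r/\delta}.\tag{12}$$

### Proof of Theorem 1(2)

The upper bound follows from Proposition 2(2), Proposition 3 with $\Phi=0$, and (12).

For the lower bound, fix $t_0\in(0,T)$ and $\psi,\varphi\in C_c^\infty(\mathbb R^d)$ with $L^2$ norms less than one. Define a positive probability density on $\mathbb T^d$ by
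$$\mu_\psi(x)=h^{-d}\psi^2(x/h)+1-\|\psi\|_2^2 .$$
It satisfies $\int|\nabla\sqrt{\mu_\psi}|^2\le h^{-2}\|\nabla\psi\|_2^2$.

Let $R$ be the following law on paths over $[t_0,T]$. The players are independent. Players $1,\dots,n$ are stationary diffusions with density $\mu_\psi$ and drift $\nu\nabla\log\mu_\psi$. Player $0$ is defined in the same way from $\mu_\varphi$.

Compare $R$ with the restriction of $\mathbb P^*_{\mathbf x}$ to $[t_0,T]$. By (4) and the lower bound on the transition density, each opponent contributes entropy at most
$$C\log(1/h)+\nu T\big(h^{-1}\|\nabla\psi\|_2+C\big)^2=\nu Th^{-2}\big(\|\nabla\psi\|_2^2+o(1)\big),$$
uniformly in $\mathbf x$. Player $0$ contributes $O(h^{-2})=o(h^{-d\alpha})$. Also,
$$h^d\,\mathbb E_Rz_0(t)\ge I:=\iint K(\xi-\zeta)\psi^2(\xi)\varphi^2(\zeta)\,d\xi\,d\zeta .$$
By (3), (A2) and Jensen's inequality,
$$\liminf_n\inf_{\mathbf x}h^{d\alpha}L_0\ge(T-t_0)I^\alpha-\delta\nu T\kappa\|\nabla\psi\|_2^2 .$$
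Let $t_0\to0$, let $\varphi^2$ tend to the unit mass at the origin, and take the supremum over $\psi$. The right side becomes $TG(\kappa)$. ∎

### Proof of Theorem 1(3)

Put $\Gamma=G(\kappa)h^{-d\alpha}$. Let Player $0$ move at speed $U=\sqrt{\theta\Gamma}$ in the first coordinate direction, so that $\delta U^2/(4\nu)=\Gamma$. We construct a weight $\Phi$ for Proposition 3 that charges the adversary for keeping the player in a crowd.

Fix a small $\eta>0$. Choose a smooth $\omega:\mathbb T\to[0,1]$ that equals one near zero and satisfies $\int\omega\le\eta^2$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\eta]$ and equals one on $[2\eta,\infty)$. With superscripts denoting first coordinates, put
$$\zeta(s)=\frac1n\sum_{i=1}^n\omega(x_i^1-s),\qquad\bar\chi=\int_{\mathbb T}\chi(\zeta(s))\,ds\le\eta,$$
$$\Phi=-\frac U{2\nu}\int_0^{x_0^1}\big(\chi(\zeta(s))-\bar\chi\big)\,ds .$$
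The function $\Phi$ is smooth and periodic. It satisfies $|\Phi|\le CU$, and $|\nabla_{x_i}\Phi|\le C_\eta U/n$ for $i\ge1$.

Write $\zeta_0=\zeta(x_0^1)$ and $\chi_0=\chi(\zeta_0)$. The term that $\Phi$ adds to $\mathcal V$ in (7) equals
$$\Gamma\big[(\chi_0-\bar\chi)^2-2(\chi_0-\bar\chi)\big]+O(U+U^2/n)\le\Gamma\big(3\eta-\chi_0+o(1)\big).\tag{13}$$

We claim that
$$F(z_0)-\Gamma\chi_0\preceq C\eta h^{-d\alpha},\tag{14}$$
with $C$ independent of $\eta$. We use the standard localization formula for Dirichlet forms. Take a smooth $\vartheta$ that equals $0$ on $(-\infty,2\eta]$ and $\pi/2$ on $[3\eta,\infty)$. For a test function $\Psi(x_1,\dots,x_n)$, put $\Psi_1=\Psi\sin\vartheta(\zeta_0)$ and $\Psi_2=\Psi\cos\vartheta(\zeta_0)$. Then
$$\Psi_1^2+\Psi_2^2=\Psi^2,\qquad|\nabla\Psi_1|^2+|\nabla\Psi_2|^2\le|\nabla\Psi|^2+C_\eta n^{-1}\Psi^2 .$$
Where $\Psi_1\ne0$, we have $\chi_0=1$, so Proposition 2(2) applied to $\Psi_1$ leaves an error of $o(h^{-d\alpha})$. Where $\Psi_2\ne0$, we have
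$$z_0\le\|K\|_\infty h^{-d}\zeta_0\le3\eta\|K\|_\infty h^{-d},$$
so $F(z_0)\le C\eta h^{-d\alpha}$. Adding the two estimates proves (14).

By (13), (14) and Proposition 3,
$$\delta\log\mathbb Ee^{\mathcal C_0/\delta}\le TU^2+(C\eta+o(1))h^{-d\alpha}.$$
The control does not depend on $\eta$. Let $\eta\to0$ and apply (12). ∎

### Proof of Theorem 2(2)

The idea is to divide path space into $\exp(O(h^{-2}))$ classes of nearby paths. Players with bounded control cost cannot all keep to different classes.

Suppose that, along a subsequence, at least $\gamma n$ players have $L_j\le C_*$, where $\gamma>0$. Jensen's inequality gives $\mathbb E_{\mathbf x}\int|u_j|^2dt\le C_*$ for these players. Let $P_j$ be the law of $x_j$ on $[T/2,T]$. Let $\mathbb W$ be the law on that interval of stationary Brownian motion with generator $\nu\Delta$. By (4) and the boundedness of the heat kernel at time $T/2$, we have $H(P_j|\mathbb W)\le H_*$ for a constant $H_*$.

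*Step 1: the classes.* Fix a small $s>0$, and put $N=\lceil1/(sh)\rceil$. Divide $\mathbb T^d$ into cubes of side $1/N$, and $[T/2,T]$ into $N^2$ equal intervals. The *code* of a path is the list of cubes it occupies at the left endpoints of these intervals. Let $o_k$ be its largest displacement from its position at the left endpoint during the $k$th interval.

By Brownian scaling and the law of large numbers, the event $\Omega=\{\sum_ko_k^2\le C_2\}$ satisfies $\mathbb W(\Omega)\to1$, for a constant $C_2$ independent of $s$. On $\Omega$, the increments of the code form an integer vector of dimension at most $dN^2$ and squared length at most $CN^2$. There are at most
$$e^{CN^2}\Big(\sum_{l\in\mathbb Z}e^{-l^2}\Big)^{dN^2}$$
such vectors, and $N^d$ choices for the first cube. The codes therefore partition $\Omega$ into classes $A_1,\dots,A_{\mathcal M}$, with $\log\mathcal M\le C_sh^{-2}$.

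Two paths in the same class are within $\sqrt d/N+o_k+o_k'$ of each other on the $k$th interval. Their squared distance thus has time integral at most $Cs^2h^2$. Since $K(0)>0$, we can fix $s$ so small that any two such paths satisfy
$$\int_{T/2}^TK_h(x_i-x_j)\,dt\ge ch^{-d}.\tag{15}$$

*Step 2: a shared class.* By (3), $P_j(\Omega)\to1$ uniformly over the players under consideration. Call $A_l$ *heavy for $j$* if $P_j(A_l)\ge1/(4\mathcal M)$. The classes heavy for $j$ have total $P_j$-mass at least $1/2$. By (3) again, their total $\mathbb W$-mass is at least $\gamma'=e^{-2(H_*+\log2)}$. Summing over $j$ shows that some class is heavy for at least $\gamma\gamma'n$ of these players.

Given $\mathbf x$, decentralized players are independent. All of those players therefore lie in this class with probability at least $(4\mathcal M)^{-(n+1)}$. On that event, (15) and Jensen's inequality give $\int F(z_j)\,dt\ge c'h^{-d\alpha}-C$ for each of them. Hence
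$$L_j\ge c'h^{-d\alpha}-Cnh^{-2}=h^{-d\alpha}(c'-C\kappa_n)\to\infty,$$
a contradiction. ∎

### Proof of Theorem 2(1)

The case $\kappa=0$ follows from part 2, which holds for arbitrary initial configurations. For $\kappa>0$, we first find a small space-time cylinder in which most players behave like Brownian motions, even at the level of exponentially rare events.

**Proposition 5.** *Let individual state-feedback profiles satisfy (R1), and put $J=\lceil h^{-1/2}\rceil$. There are deterministic points $y=y_n$ and intervals $I=[t_0,t_0+Jh^2]\subset[T/2,T]$ with the following property. Let $B\subset\mathbb R^d$ be an open ball and $V$ a bounded continuous function. Let $\lambda$ be the principal Dirichlet eigenvalue of $\nu\Delta+V$ in $B$, and let $\lambda'<\lambda$. With probability tending to one,*
$$\mathbb E_{\mathbf x}\Big[\exp\Big(h^{-2}\int_IV\Big(\frac{x_j-y}h\Big)dt\Big);\ x_j\in y+hB\text{ throughout }I\Big]\ge e^{\lambda'J}\quad\text{for }j=\iota .$$

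*Proof. Step 1: the time interval.* By (R1), $\mathbb E\int_0^T|u_\iota|^2dt\le C$. Some interval $[t_1,t_1+2Jh^2]\subset[T/2,T]$ therefore carries at most $CJh^2$ of this energy. Put $t_0=t_1+Jh^2$ and $s_k=t_0+kh^2$.

On $[t_1,t_1+2Jh^2]$, compare $x_j$ with the Brownian motion that has the same law at time $t_1$. Let $d_j$ be the total variation distance between their path laws. By (4) and Pinsker's inequality, $\mathbb Ed_\iota\le CJ^{1/2}h$. Let $\tilde m_{j,k}$ be the density of this Brownian motion at time $s_k$. The formula for the heat kernel gives $\tilde m_{j,k}\ge2^{-d/2}\tilde m_{j,0}$ for $k\le J$.

Let $e_{j,k}(x)$ be the total variation distance between the laws of $x_j$ and of Brownian motion on $[s_k,s_{k+1}]$, both started at $x$. The Markov property and the triangle inequality give $\int e_{j,k}\tilde m_{j,k}\le2d_j$. Thus $e_j=\min(1,\sum_{k<J}e_{j,k})$ satisfies
$$\mathbb E\int e_\iota\,\tilde m_{\iota,0}\,dx\le CJ^{3/2}h\to0.\tag{16}$$

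*Step 2: the center.* Let $p_j$ and $p_j^*$ be the densities at time $t_0$, given $x_j(0)$, under Player $j$'s feedback and under $b$. We have $p_j^*\ge c$. By (R1), (4) and Pinsker's inequality, $\mathbb E\|p_\iota-p_\iota^*\|_1\to0$.

Averaging over the initial state and using $\mathbb Ed_\iota\to0$ gives $\mathbb E\|\tilde m_{\iota,0}-m_{t_0}\|_1\to0$. Since $m$ is bounded below and $e_j\le1$, (16) implies $\mathbb E\int e_\iota\,dx\to0$. Consequently, $D_j=e_j+(c-p_j)_+$ satisfies $\mathbb E\int D_\iota\,dx\to0$. By Fubini's theorem, we can choose $y=y_n$ such that
$$\mathbb E\int_{\mathbb R^d}D_\iota(y+h\xi)\,e^{-|\xi|}\,d\xi\to0.$$
Use the coordinate $\xi=(x-y)/h$ from now on. For every ball $B$, we have $\int_BD_\iota\,d\xi\to0$ in probability.

*Step 3: iteration.* Let $\mathcal T_k$ be Player $j$'s Feynman–Kac operator over $[s_k,s_{k+1}]$, with potential $h^{-2}V$ and killing on exit from $B$. Let $\mathcal T$ be the corresponding Brownian operator. In the coordinate $\xi$, the operator $\mathcal T$ does not depend on $n$ and has a bounded kernel. It has an eigenfunction $\varphi$, positive in $B$, with $\max\varphi=1$ and $\mathcal T\varphi=e^\lambda\varphi$. At points where $e_j<1$,
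$$|\mathcal T_kf-\mathcal Tf|\le Ce_j\qquad\text{for }0\le f\le1.$$

For $s\in(0,1)$, put $A=\{\xi\in B:\varphi\ge s,\ e_j\le s^2\}$. Then
$$\int_{B\setminus A}\varphi\le s\,|\{\varphi<s\}|+s^{-2}\int_Be_j .$$
On $A$, it follows that for every $k<J$,
$$\mathcal T_k(\varphi1_A)\ge\Big[e^\lambda-C\Big(|\{\varphi<s\}|+s+s^{-3}\int_Be_j\Big)\Big]\varphi .$$
Fix $\lambda''\in(\lambda',\lambda)$ and take $s$ small. For $j=\iota$, with probability tending to one, the bracket is at least $e^{\lambda''}$. Iterating $J$ times bounds the expectation in the statement from below by
$$e^{\lambda''J}h^d\int_A\varphi\,p_j\,d\xi\ \ge\ e^{\lambda''J}h^d\Big(c\int_A\varphi-\int_BD_j\Big)\ \ge\ c'h^de^{\lambda''J},$$
again with probability tending to one. Since $J/\log(1/h)\to\infty$, this exceeds $e^{\lambda'J}$. ∎

We now finish the proof of Theorem 2(1). Let $0<\kappa<\kappa'<\kappa_c$, and put $K^\eta(\xi)=\min_{|\zeta|\le\eta}K(\xi-\zeta)$. By (2), we can choose $\psi\in C_c^\infty$ with $\|\psi\|_2=1$, and $\eta>0$, such that
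$$\gamma r^\alpha>\nu\|\nabla\psi\|_2^2,\qquad\text{where }r=\int K^\eta\psi^2,\quad\gamma=\frac{(1-\eta)^{\alpha+1}}{\delta\kappa'} .$$
Set
$$V=\gamma\big(r^\alpha+\alpha r^{\alpha-1}(K^\eta-r)\big).$$
Then $\int V\psi^2=\gamma r^\alpha$. The principal eigenvalue $\lambda$ of $\nu\Delta+V$ in a ball $B$ containing the support of $\psi$ is therefore positive.

Apply Proposition 5 twice: to $(B,V)$ with $\lambda'=\lambda/2$, and to the ball $B(0,\eta)$ with potential zero. Call a player *good* if both conclusions hold for that player. The fraction of good players tends to one in probability.

Fix a good player $j$, and choose $n'=\lceil(1-\eta)n\rceil$ other good players. Put $\xi_i=(x_i-y)/h$, and let $\bar z$ be the average of $K^\eta(\xi_i)$ over the chosen players. Whenever $|\xi_j|<\eta$, we have $h^dz_j\ge(1-\eta)\bar z$. Also, $h^{-d\alpha}\ge n'h^{-2}/\kappa'$ for large $n$. By (A2) and the tangent inequality at $r$,
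$$\frac{F(z_j)}\delta\ge\gamma n'h^{-2}\bar z^\alpha-C\ge h^{-2}\sum_{i\text{ chosen}}V(\xi_i)-C .$$
Restrict the expectation defining $L_j$ to the event that $|\xi_j|<\eta$ throughout $I$. This event has probability at least $e^{-CJ}$. The players are independent given $\mathbf x$, and the other terms of $\mathcal C_j$ are nonnegative. Hence
$$\frac{L_j}\delta\ge\frac{n'\lambda J}2-CJ\to\infty,$$
uniformly over good players. This proves that $L_\iota\to\infty$ in probability. ∎
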